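# The Maximal Correlation of the Vacuum and the Limits of Entanglement Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum maximal correlation coefficients limit which states two parties can prepare from a shared state without communicating. We evaluate them when the shared state is the vacuum of a relativistic quantum field theory with mass gap $m$ and wedge duality, and the parties hold half-spaces a distance $d$ apart. The coefficients induced by power functions, and by standard functions above the geometric mean, depend on the theory only through $md$. In particular, the largest correlation between two observables is the top eigenvalue $\Lambda(md)$ of an explicit integral operator. This is also the optimal constant in the cluster theorem for half-spaces. In two or more space dimensions we characterize the Gaussian states that can be harvested by arbitrary local operations. There the least attainable Einstein–Podolsky–Rosen variance is exactly $\sqrt{1-\Lambda^2}$, and the largest negativity of two qubit detectors is asymptotic to $e^{-2md}/(8\pi md)$. In one space dimension, assuming modular nuclearity and finitely many particle species lighter than $2m$, the negativity of the two half-lines decays at rate exactly $2m$. For the free scalar field we obtain it at every distance as a Fredholm determinant.

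## I. Introduction

The maximal correlation of two random variables is the largest Pearson correlation between a function of the first and a function of the second. Witsenhausen showed that neither local operations nor additional copies can increase it [2]. By the central limit theorem, this is the only obstruction to simulating a pair of correlated Gaussian variables. George and Tomamichel extended the coefficient to a family of quantum coefficients $\mu_f$, indexed by operator monotone functions $f$ [1]. Their family contains Beigi's coefficient [3], and every member is monotone under local operations.

The vacuum of a quantum field is a shared state that nobody has to prepare. Two separated observers can couple detectors to it and leave with an entangled state, a process called entanglement harvesting [4, 5]. This is possible at any distance [6]. How much can be harvested is less well understood. Explicit protocols give lower bounds for free fields, while clustering and nuclearity estimates give upper bounds for general theories, and the two do not meet. Beigi's coefficient does not help, because the Reeh–Schlieder theorem makes it equal to one at every distance.

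This paper shows that other members of the family answer the question for half-spaces, without solving the field theory. Their values are governed by the operator $\mathsf S_z$ on $L^2(\mathbb R)$ with kernel

$$
\mathsf S_z(\theta,\theta')=\frac{e^{-\frac z2\cosh\theta}\,e^{-\frac z2\cosh\theta'}}{2\pi\cosh\frac{\theta-\theta'}2},\qquad z>0. \tag{1}
$$

We write $\Lambda(z)$ for its largest eigenvalue. It satisfies $\Lambda(z)\sim e^{-z}/\sqrt{2\pi z}$ as $z\to\infty$.

### A. Overview of Paper and Results

Section II fixes the setting. Alice and Bob hold half-spaces a distance $d$ apart, in a theory with a unique vacuum $\omega=\langle\Omega,\cdot\,\Omega\rangle$ and mass gap $m>0$. Statements that a bound is attained assume wedge duality. The upper bounds do not need it, and they also apply to any subregions of the half-spaces.

In Section III we evaluate the coefficients.

> **Result 1** (Thms. 9 and 10, Simplified). In every such theory, $\mu^{\rm Lin}_{x^k}=e^{-md\sin\pi k}$ for $k\in[0,1]$, and $\mu_{AM}=\Lambda(md)$. All operators $a$ of Alice and $b$ of Bob satisfy
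> $$|\omega(ab)-\omega(a)\omega(b)|\le\Lambda(md)\big(\|a\Omega\|\,\|a^*\Omega\|\,\|b\Omega\|\,\|b^*\Omega\|\big)^{1/2},$$
> and in no theory can the constant be lowered.

A corollary bounds vacuum violations of the CHSH inequality by $O(e^{-4md})$.

In Section IV we show that second moments are the only obstruction to harvesting a Gaussian state, even when the field is interacting and the local operations are arbitrary.

> **Result 2** (Thm. 13 and Cor. 14, Simplified). In two or more space dimensions, the set of harvestable Gaussian states depends only on $md$. The two-mode squeezed thermal state with occupation $n$ and pair amplitude $c$ is harvestable if and only if $c\le\Lambda(md)\sqrt{n(n+1)}$. The least EPR variance of a harvestable state, Gaussian or not, is $\sqrt{1-\Lambda(md)^2}$.

In Section V we turn to the negativity.

> **Result 3** (Thms. 15 and 16, Simplified). The largest negativity that two qubits can harvest is $e^{-(2+o(1))md}$ as $d\to\infty$. In two or more space dimensions it is asymptotic to $\Lambda(md)^2/4$. In one space dimension, the rate $2m$ holds for detectors of unrestricted dimension if modular nuclearity holds and finitely many particle species are lighter than $2m$. For the free scalar field in one space dimension, the logarithmic negativity of the half-lines equals $-\frac12\ln\det(1-\mathsf S_{md}^2)$.

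These results rest on one symmetry. Shifting the modular frequency leaves the correlation operator of the geometric mean unchanged. The correlation $\Lambda$ of hot, nearly classical degrees of freedom is therefore also available in arbitrarily cold ones, where it forces entanglement.

### B. Relation to Previous Work

Fredenhagen proved the inequality in Result 1 with the constant $e^{-md}$, under the weaker hypothesis that the operators commute when translated by times up to $d$ [7]. Summers and Werner bounded the CHSH violation by $O(e^{-md})$ [8]. Yang, Hou and He recently gave a CHSH bound that is quadratic in a correlation coefficient [22]. The coefficients of [1] were defined in finite dimensions, and Beigi's coefficient was evaluated on Gaussian states in [21].

Verch and Werner proved that the vacuum is distillable at all distances, without a rate [6]. Reznik, Retzker and Silman gave superexponentially small lower bounds for detectors of fixed size coupled to a free field [5]. Our qubit lower bounds use their comparison of an exchange amplitude with emission probabilities. Optimal modes for bounded regions of free fields are studied in [23].

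Hollands and Sanders used modular nuclearity to show that several entanglement measures of half-lines decay at a rate close to $m$ [9]. We use their decomposition into product functionals for the high-energy part of the state. Replica and form factor calculations predict a universal negativity of order $e^{-2md}$ in one space dimension [10], and give a series for the free boson [11]. Theorem 16 proves this exponent for the theories in its scope and gives a closed form for the free boson. We have not compared that form with the series term by term.

Our tools include Borchers' theorem [12] and the non-commutative central limit theorem [17]. Lemma 7 is familiar from work on modular nuclearity [14, 15], and the formula for the power functions follows directly from it. The determinants $\det(1\pm\mathsf S_z)$ are known to be expressible through a Painlevé III transcendent [18].

## II. Vacua and Their Non-Commutative $L^2_f$ Spaces

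### A. Preliminaries

Inner products are antilinear in the first argument. An operator is *centered* if its expectation is zero.

**Definition 4.** A *vacuum with mass gap* $m>0$ is a triple $(\mathcal M,U,\Omega)$ with the following properties.

1. $\mathcal M$ is a von Neumann algebra and $\Omega$ is a cyclic and separating unit vector.
2. $U(t,r)=e^{i(tH-rP)}$ is a strongly continuous unitary representation of $\mathbb R^2$ that fixes $\Omega$ and satisfies $H\ge|P|$. Moreover, $U(t,r)\mathcal MU(t,r)^*\subseteq\mathcal M$ whenever $r\ge|t|$.
3. The bottom of the spectrum of $H$ on $\Omega^\perp$ is $m$.

For $d>0$ put $U_d=U(0,d)$. Alice's algebra is $\mathcal A=U_d\mathcal MU_d^*$ and Bob's is $\mathcal B=\mathcal M'$.

A massive Haag–Kastler theory in any dimension gives such a triple, with $\mathcal M$ the algebra of the wedge over a half-space. The algebra of the opposite wedge is contained in $\mathcal M'$. Equality is wedge duality, which holds for theories of bosonic Wightman fields under the standard assumptions of [13]. A tensor power of a vacuum has the same gap, so bounds that depend only on $md$ hold for any number of copies.

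Some results need one of two further conditions.

**(E) Extended edge.** There is a unitary $R$ that commutes with $U$, fixes $\Omega$, satisfies $R\mathcal MR^*=\mathcal M$, and has $R^j\to|\Omega\rangle\langle\Omega|$ weakly as $|j|\to\infty$. There is also a weakly dense unital $*$-subalgebra $\mathcal M_0\subseteq\mathcal M$ such that any $x,y\in\mathcal M_0$ satisfy $[R^jxR^{-j},y]=0$ for all large $|j|$.

This holds in two or more space dimensions. One takes $R$ to be a translation along the boundary of the half-space and $\mathcal M_0$ to be the strictly local observables.

**(N) Nuclearity.** Let $\Delta$ be the modular operator of $(\mathcal M,\Omega)$. For some $d_0>0$ the map $\Xi:x\mapsto\Delta^{1/4}U_{d_0}x\Omega$ is nuclear on $\mathcal M$. In addition, the mass operator $M$ of Lemma 6 has a finite-dimensional spectral subspace for $[m,2m)$.

In one space dimension this holds for the free field [14] and for interacting models with factorizing scattering matrices [16].

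A *local operation* is a pair of unital completely positive maps $\Phi,\Psi$ from matrix algebras into $\mathcal A$ and $\mathcal B$. It produces the state $\rho$ with $\operatorname{Tr}[\rho\,X\otimes Y]=\omega(\Phi(X)\Psi(Y))$. A state is *harvestable* if it is a trace-norm limit of such states, with the matrix algebras embedded as corners when the target is infinite-dimensional.

For a normalized operator monotone $f$, put $\|a\|_f^2=\langle a\Omega,f(\Delta_{\mathcal A})a\Omega\rangle$, where $\Delta_{\mathcal A}$ is the modular operator of $\mathcal A$. Define $\|b\|_f$ in the same way. Following [1], let

$$
\mu_f^{\rm Lin}=\sup\{|\omega(ab^*)|:\ a\in\mathcal A,\ b\in\mathcal B\text{ centered},\ \|a\|_f=\|b\|_f=1\},
$$

and let $\mu_f$ be the same supremum over self-adjoint operators. For matrix algebras these are the definitions of [1].

The function $f$ is *standard* if $f(x)=xf(1/x)$. Examples are $f_{GM}(x)=\sqrt x$ and $f_{AM}(x)=(1+x)/2$, and the latter is the largest standard function. Since $\|a\|_{AM}^2=\omega(a^2)$ for self-adjoint $a$, the coefficient $\mu_{AM}$ is the largest Pearson correlation between two observables.

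### B. The Modular Structure

Let $J$ be the modular conjugation of $(\mathcal M,\Omega)$. Recall that $x^*\Omega=J\Delta^{1/2}x\Omega$ for $x\in\mathcal M$, that $\mathcal M'=J\mathcal MJ$, and that $\mathcal M\Omega$ is a core for $\Delta^{1/2}$.

**Fact 5** (Borchers [12]). In every vacuum,
$$\Delta^{is}(H\pm P)\Delta^{-is}=e^{\pm2\pi s}(H\pm P),\qquad JHJ=H,\qquad JPJ=P.$$

On $L^2(\mathbb R,d\theta)$, write $\kappa=-i\partial_\theta$ and let $C$ be complex conjugation.

**Lemma 6.** There is an identification $\Omega^\perp\cong L^2(\mathbb R)\otimes\mathcal K$ under which
$$H=M\cosh\theta,\qquad P=M\sinh\theta,\qquad\Delta=e^{2\pi\kappa},\qquad J=C\otimes J_0.$$
Here $M$ is self-adjoint on $\mathcal K$, the bottom of its spectrum is $m$, and $J_0$ is a conjugation that commutes with $M$.

*Proof.* By Fact 5, the joint spectrum of $(H,P)$ on $\Omega^\perp$ is invariant under boosts. It lies in $\{H\ge m\}$, so $M=(H^2-P^2)^{1/2}\ge m$. Since $M\le H$, the bottom of its spectrum is $m$.

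Define $\theta$ by $H\pm P=Me^{\pm\theta}$. Then $\Delta^{is}$ commutes with $M$ and shifts $\theta$ by $2\pi s$. The Stone–von Neumann theorem gives the factorization, and $M$ acts on the multiplicity space $\mathcal K$. Finally, $J$ fixes $\theta$ and $M$ and reverses $\kappa$, so it has the stated form. ∎

**Lemma 7.** Let $r\ge|t|$, $0\le\operatorname{Re}w\le\frac12$ and $x\in\mathcal M$. Then $\Delta^wU(t,r)x\Omega=U^{(w)}\Delta^wx\Omega$, where
$$U^{(w)}=\exp\tfrac i2\big[e^{2\pi iw}(t+r)(H-P)+e^{-2\pi iw}(t-r)(H+P)\big].$$
In particular, $U^{(1/4)}=e^{-(rH-tP)}$.

*Proof.* On this strip $U^{(w)}$ is a contraction, and $U(t,r)x\Omega\in\mathcal M\Omega$. Both sides are therefore continuous on the strip and holomorphic inside it. They agree on the imaginary axis by Fact 5. ∎

Every pair of centered operators has the form $a=U_dxU_d^*$, $b=JyJ$ with $x,y\in\mathcal M$ centered. Put $\xi=x\Omega$ and $\eta=y\Omega$. Then $\omega(ab)=\langle\Delta^{1/2}\eta,U_d\xi\rangle$, so Lemma 7 gives

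$$
\omega(ab)=q(\eta,\xi):=\langle\Delta^{1/4}\eta,\,e^{-dH}\Delta^{1/4}\xi\rangle. \tag{2}
$$

We regard $q$ as a positive form on $D(\Delta^{1/2})\cap\Omega^\perp$ and write $q(\xi)=q(\xi,\xi)$.

The unitary $V_s=e^{is\theta}$ commutes with $H$ and satisfies $\Delta V_s=e^{2\pi s}V_s\Delta$. This is the symmetry announced in the introduction:

$$
\|V_s\xi\|=\|\xi\|,\qquad\|\Delta^{1/2}V_s\xi\|=e^{\pi s}\|\Delta^{1/2}\xi\|,\qquad q(V_s\xi)=e^{\pi s}q(\xi). \tag{3}
$$

### C. The Operator $\mathsf S_z$

The operator $\operatorname{sech}\pi\kappa$ is convolution with $1/(2\pi\cosh\frac\theta2)$. Hence
$$\mathsf S_z=e^{-\frac z2\cosh\theta}\,\operatorname{sech}(\pi\kappa)\,e^{-\frac z2\cosh\theta}$$
is positive and $\Lambda(z)\le e^{-z}$. Let $K_0(z)=\frac12\int e^{-z\cosh\theta}d\theta$ be the modified Bessel function.

**Proposition 8.** For every $z>0$,
$$\Big(1-\frac1{4z}\Big)\frac{K_0(z)}\pi\le\Lambda(z)\le\frac{K_0(z)}\pi.$$

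*Proof.* The upper bound is $\operatorname{Tr}\mathsf S_z$. For the lower bound, use the test vector $e^{-\frac z2\cosh\theta}$. Its Rayleigh quotient is $\pi^{-1}K_0(z)\,\mathbb E\operatorname{sech}\frac{\theta-\theta'}2$, where $\theta,\theta'$ are independent with density proportional to $e^{-z\cosh\theta}$. Integration by parts gives $z\,\mathbb E[\theta\sinh\theta]=1$, so $\mathbb E\theta^2\le1/z$. Now apply $\operatorname{sech}u\ge1-u^2/2$. ∎

## III. Quantum Maximal Correlation Coefficients of the Vacuum

For standard $f\ge f_{GM}$, define
$$g_f(\kappa)=\frac{e^{\pi\kappa}}{f(e^{2\pi\kappa})}\le1,\qquad\Lambda_f(z)=\big\|g_f(\kappa)^{1/2}e^{-z\cosh\theta}g_f(\kappa)^{1/2}\big\|.$$
Then $\Lambda_{GM}(z)=e^{-z}$. Since $g_{AM}=\operatorname{sech}\pi\kappa$, we also have $\Lambda_{AM}=\Lambda$.

> **Theorem 9.** In every vacuum with mass gap $m$, and for every $d>0$:
> 1. $\mu^{\rm Lin}_{x^k}=e^{-md\sin\pi k}$ for all $k\in[0,1]$.
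> 2. $\mu_f=\mu_f^{\rm Lin}=\Lambda_f(md)$ for all standard $f\ge f_{GM}$.

> **Theorem 10** (Sharp cluster theorem). In every vacuum with mass gap $m$, all $a\in\mathcal A$ and $b\in\mathcal B$ satisfy
> $$|\omega(ab)-\omega(a)\omega(b)|\le\Lambda(md)\big(\|a\Omega\|\,\|a^*\Omega\|\,\|b\Omega\|\,\|b^*\Omega\|\big)^{1/2}. \tag{4}$$
> In each vacuum the constant is optimal, even for self-adjoint operators.

*Proof of Theorem 9.* In the notation of (2),
$$\|a\|_f^2=\langle\xi,f(\Delta)\xi\rangle,\qquad\|b^*\|_f^2=\langle\eta,\Delta f(\Delta^{-1})\eta\rangle.$$

For Item 1, these norms are $\|\Delta^{k/2}\xi\|$ and $\|\Delta^{(1-k)/2}\eta\|$. Lemma 7 gives
$$\omega(ab)=\langle\Delta^{(1-k)/2}\eta,\,U^{(k/2)}\Delta^{k/2}\xi\rangle,\qquad U^{(k/2)}=e^{-dH\sin\pi k-idP\cos\pi k}.$$
By the core property, both vectors range over dense subspaces of $\Omega^\perp$. The coefficient is therefore the norm of $U^{(k/2)}$ on $\Omega^\perp$, which is $e^{-md\sin\pi k}$.

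For Item 2, write $\Delta^{1/4}\xi=g_f(\kappa)^{1/2}f(\Delta)^{1/2}\xi$. The same density argument and (2) give
$$\mu_f^{\rm Lin}=\big\|g_f(\kappa)^{1/2}e^{-dM\cosh\theta}g_f(\kappa)^{1/2}\big\|.$$
This is at most $\Lambda_f(md)$ because $M\ge m$. Restricting to the spectral subspace $M\le m+\varepsilon$ shows that it is at least $\Lambda_f((m+\varepsilon)d)$. Since $\Lambda_f$ is continuous, $\mu_f^{\rm Lin}=\Lambda_f(md)$.

Finally, $\|a^*\|_f=\|a\|_f$ for standard $f$, so the $f$-inner product is real on self-adjoint operators. The form $\omega(ab)$ is real on them too. Complexification preserves the norm of a bilinear form on real inner product spaces, so $\mu_f=\mu_f^{\rm Lin}$. ∎

From now on, $\Lambda$ without an argument means $\Lambda(md)$.

*Proof of Theorem 10.* The case $f=f_{AM}$ of the last proof shows that $\Lambda$ is the best constant in
$$q(\xi)\le\tfrac\Lambda2\big(\|\xi\|^2+\|\Delta^{1/2}\xi\|^2\big).$$
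Apply this to $V_s\xi$, use (3), and minimize over $s$. This yields

$$
q(\xi)\le\Lambda\,\|\xi\|\,\|\Delta^{1/2}\xi\|. \tag{5}
$$

For centered operators, (4) follows from (2), (5) and $|q(\eta,\xi)|^2\le q(\eta)q(\xi)$. Centering only decreases the right side of (4), so the general case follows. Optimality is the statement $\mu_{AM}=\Lambda$. ∎

By the Schwarz inequality for unital completely positive maps, (4) passes to every harvestable state $\rho$. For bounded $X$ and $Y$,

$$
|\operatorname{Cov}_\rho(X,Y)|\le\Lambda\big(\langle X^*X\rangle\langle XX^*\rangle\langle Y^*Y\rangle\langle YY^*\rangle\big)^{1/4}. \tag{6}
$$

Truncation extends (6) to annihilation operators in states with finite second moments.

**Corollary 11.** There is an absolute constant $C_0$ such that, in every vacuum, self-adjoint contractions $a_i\in\mathcal A$ and $b_j\in\mathcal B$ satisfy
$$\omega(a_0b_0+a_1b_0+a_1b_1-a_0b_1)\le2+C_0\Lambda^4.$$

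*Proof.* For effects $0\le a,b\le1$, (4) gives $|\omega(ab)-\omega(a)\omega(b)|\le\Lambda\sqrt{\omega(a)\omega(b)}$. Apply Lemma 17. ∎

## IV. Conversion under Local Operations

Consider finitely many bosonic modes on each side, with centered quadratures $F_i$ for Alice and $G_j$ for Bob. The *moment triple* of a state is the triple of matrices
$$\big(\langle F_iF_k\rangle,\ \langle G_jG_l\rangle,\ \langle F_iG_j\rangle\big).$$
We use the same term for any two families of centered self-adjoint operators.

**Definition 12.** Let $\mathsf H=\{\psi\in D(e^{\pi\kappa}):Ce^{\pi\kappa}\psi=\psi\}$ and
$$q_z(\phi,\psi)=\langle e^{\pi\kappa/2}\phi,\,e^{-z\cosh\theta}e^{\pi\kappa/2}\psi\rangle.$$
The cone $\mathcal C(z)$ is the closed convex cone generated by two kinds of triples:

- $\big(\langle\psi_i,\psi_k\rangle,\langle\phi_l,\phi_j\rangle,q_z(\phi_j,\psi_i)\big)$ with $\psi_i,\phi_j\in\mathsf H$;
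- $(N_A,N_B,0)$ with $N_A,N_B$ positive semidefinite.

This cone does not refer to a field theory. For $n\ge0$ and $0\le c\le\sqrt{n(n+1)}$, let $\gamma_{n,c}$ be the centered two-mode Gaussian state with
$$\langle\hat a^*\hat a\rangle=\langle\hat b^*\hat b\rangle=n,\qquad\langle\hat a\hat b\rangle=c,\qquad\langle\hat a^2\rangle=\langle\hat b^2\rangle=\langle\hat a\hat b^*\rangle=0.$$
The *EPR variance* of a two-mode state is
$$\nu=\tfrac12\big[\operatorname{Var}(\hat q_A-\hat q_B)+\operatorname{Var}(\hat p_A+\hat p_B)\big],\qquad[\hat q,\hat p]=i.$$
Separable states have $\nu\ge1$ [24].

> **Theorem 13.** In every vacuum with mass gap $m$, the moment triple of a harvestable state with finite second moments lies in $\mathcal C(md)$. Under (E), a Gaussian state is harvestable if and only if its moment triple lies in $\mathcal C(md)$.

> **Corollary 14.** Under (E), for every $d>0$:
> 1. $\gamma_{n,c}$ is harvestable if and only if $c\le\Lambda\sqrt{n(n+1)}$.
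> 2. The minimum of $\nu$ over harvestable states with finite second moments is $\sqrt{1-\Lambda^2}$.

### A. Establishing Necessity

The cone $\mathcal C(z)$ decreases with $z$. To see this, recall that $D(e^{\pi\kappa})$ is the Hardy space of the strip $-\pi<\operatorname{Im}\theta<0$. For $u\ge0$, the function $e^{-iu\sinh\theta}$ is bounded by one on this strip. Its two boundary values are unimodular and mutually conjugate, and it equals $e^{-u\cosh\theta}$ on the middle line. Multiplication by it therefore maps $\mathsf H$ isometrically into itself, and $q_z(\phi,e^{-iu\sinh\theta}\psi)=q_{z+u}(\phi,\psi)$.

Now take centered self-adjoint operators in $\mathcal A$ and $\mathcal B$. Their vectors $\xi_i,\eta_j$ from (2) are fixed by $J\Delta^{1/2}$. Replace $M$ by a function of $M$ that is uniformly close to it, has discrete spectrum, and is at least $m$. This changes $e^{-dH}$ arbitrarily little in norm. Expand the vectors in an orthonormal eigenbasis of $\mathcal K$ fixed by $J_0$. The coefficients lie in $\mathsf H$, so the moment triple becomes a sum of generators of cones $\mathcal C(z)$ with $z\ge md$. Hence the original triple lies in $\mathcal C(md)$.

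Next let $(\Phi,\Psi)$ produce $\rho$, and let $X_i,Y_j$ be bounded, centered and self-adjoint. By the Schwarz inequality, their triple in $\rho$ is the triple of $\Phi(X_i),\Psi(Y_j)$ plus a term $(N_A,N_B,0)$ with $N_A,N_B\ge0$. The cone is closed. We may therefore pass first to trace-norm limits of $\rho$, and then from truncated quadratures to the quadratures themselves.

### B. Establishing Sufficiency

Assume (E), and let $\gamma$ be a Gaussian state whose triple lies in $\mathcal C(md)$. Displacements are local, so we may take $\gamma$ to be centered.

*Step 1: independent copies.* Let $\mathcal D$ be the $C^*$-algebra generated by finitely many elements of $U_d\mathcal M_0U_d^*$ and $J\mathcal M_0J$. The unitary $R$ commutes with $J$ and preserves $\mathcal A$ and $\mathcal B$. Hence translates $R^j\mathcal DR^{-j}$ commute with one another when their indices are far apart. For $c_1,\dots,c_N\in\mathcal D$, send $j_N\to\infty$, then $j_{N-1}\to\infty$, and so on. This gives
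$$\omega\Big(\prod_iR^{j_i}c_iR^{-j_i}\Big)\longrightarrow\prod_i\omega(c_i).$$
Thus the vacuum approximates any finite list of expectations in $N$ independent copies of $(\mathcal D,\omega)$.

*Step 2: second moments.* Choose a unit vector $v\in\mathcal K$ that is fixed by $J_0$ and has mass in $[m,m+\varepsilon]$. By Kaplansky's theorem, the vectors $\psi_i\otimes v$ and $\phi_j\otimes v$ are limits of vectors $x\Omega$ with $x\in\mathcal M_0$ centered and self-adjoint. So each generator of the first kind is a limit of vacuum triples.

A triple $(N_A,N_B,0)$ is realized by private ancillas in a state $|0\rangle$. Use the observables $|g_i\rangle\langle0|+|0\rangle\langle g_i|$, where the vectors $g_i\perp|0\rangle$ have the required Gram matrix.

Triples add when observables on independent systems are added. The triple of $\gamma$ is therefore a limit of triples of bounded centered observables $a_i,b_j$ on finitely many copies and ancillas.

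*Step 3: central limit.* On $N$ copies of such a system, put
$$W_A(u)=\exp\Big(iN^{-1/2}\sum_{\text{copies}}\sum_iu_ia_i\Big),$$
and define $W_B$ likewise. The expectation of a word in these unitaries is an $N$-th power. Expanding to second order shows that it converges to
$$\exp\Big(-\tfrac12\sum_\alpha\langle Z_\alpha^2\rangle-\sum_{\alpha<\beta}\langle Z_\alpha Z_\beta\rangle\Big),$$
where $Z_\alpha$ is the linear combination of the $a_i$ or $b_j$ in the $\alpha$-th letter. This is the Gaussian formula for a word in Weyl operators.

Fix finitely many Weyl operators of $\gamma$. By Steps 1 and 2 and a diagonal argument, there is a sequence of local unitaries, acting on the vacuum and ancillas, whose joint $*$-moments converge to those of these Weyl operators.

*Step 4: channels.* It suffices to approximate the image of $\gamma$ under local truncation channels, since these images converge to $\gamma$. Write Alice's truncation channel as $|i\rangle\langle j|\mapsto v_i^*v_j$ with $\sum_iv_i^*v_i=1$. By Kaplansky's theorem, we may approximate the column $(v_i)$ $*$-strongly by a column of Weyl polynomials of norm at most one.

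Substitute the unitaries of Step 3 into these polynomials, obtaining operators $\tilde v_i$. Put
$$w_i=\tilde v_i\,h\Big(\sum_k\tilde v_k^*\tilde v_k\Big),\qquad h(t)=\max(1,t)^{-1/2}.$$
Then
$$|i\rangle\langle j|\longmapsto w_i^*w_j+\delta_{i0}\delta_{j0}\Big(1-\sum_kw_k^*w_k\Big)$$
is unital and completely positive. Do the same for Bob, and take expectations over the ancillas.

The $\tilde v_i$ are uniformly bounded along the sequence, so $h$ can be uniformly approximated by polynomials on the relevant interval. Convergence of moments then gives convergence of the output states. This completes the proof of Theorem 13. ∎

### C. Proof of Corollary 14

Necessity in Item 1 is (6) applied to $\hat a$ and $\hat b$. For sufficiency we may assume $n>0$.

The constant in (5) is optimal. By (3), the ratio of its two sides is unchanged by $V_s$ and by scalar multiples, and these two operations let us prescribe both norms. So there are vectors $\xi$ with $\|\xi\|^2=n$, $\|\Delta^{1/2}\xi\|^2=n+1$, and $q(\xi)$ arbitrarily close to $\Lambda\sqrt{n(n+1)}$.

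Approximate $\xi$ in the graph norm by $x\Omega$ with $x$ centered, and let $U_dxU_d^*$ and $JxJ$ play the roles of $\hat a$ and $\hat b$. Averaging the resulting triple with the one for $ix$ removes $\langle\hat a^2\rangle$, $\langle\hat b^2\rangle$ and $\langle\hat a\hat b^*\rangle$. By closedness, the triple of $\gamma_{n,c}$ lies in $\mathcal C(md)$ for $c=\Lambda\sqrt{n(n+1)}$. Smaller $c$ follow by convexity, and Theorem 13 applies.

For Item 2, center the modes and let $n_A,n_B$ be their occupations. Then $\nu=n_A+n_B+1-2\operatorname{Re}\langle\hat a\hat b\rangle$. By (6) and the inequality of arithmetic and geometric means,
$$\nu\ge\min_{n\ge0}\Big[2n+1-2\Lambda\sqrt{n(n+1)}\Big]=\min_{u\ge0}\,[\cosh u-\Lambda\sinh u]=\sqrt{1-\Lambda^2}.$$
Item 1 provides a state that attains the minimum. ∎

## V. The Negativity of the Vacuum

The *negativity* $\mathcal N(\rho)$ is the trace of the negative part of the partial transpose $\rho^{T_B}$. The *logarithmic negativity* is $\ln(1+2\mathcal N)$ [19]. Let $\mathcal N_k(d)$ be the supremum of $\mathcal N$ over local operations with $k$-dimensional outputs, and put $\mathcal N_\infty=\sup_k\mathcal N_k$.

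> **Theorem 15.** In every vacuum with mass gap $m$, as $d\to\infty$,
> $$e^{-(2+o(1))md}\le\mathcal N_2(d)\le(1+o(1))\,\frac{\Lambda^2}4.$$
> Under (E),
> $$\mathcal N_2(d)\sim\frac{\Lambda^2}4\sim\frac{e^{-2md}}{8\pi md}.$$

> **Theorem 16.**
> 1. Under (N), $\mathcal N_\infty(d)=O(d\,e^{-2md})$. Consequently, $\lim_{d\to\infty}d^{-1}\ln\mathcal N_\infty(d)=-2m$.
> 2. For the real free scalar field of mass $m$ in one space dimension, and every $d>0$,
> $$\ln\big(1+2\mathcal N_\infty(d)\big)=-\tfrac12\ln\det\big(1-\mathsf S_{md}^2\big).$$

### A. Establishing Theorem 15

The upper bound follows from (6) and Lemma 18. For the lower bounds, the block of $\rho^{T_B}$ on $|01\rangle,|10\rangle$ shows that

$$
\mathcal N(\rho)\ge|\rho_{00,11}|-\max(\rho_{01,01},\rho_{10,10}). \tag{7}
$$

*The sharp constant under (E).* Harvest $\gamma_{n,c}$ with $n=\Lambda^2/4$ and $c=\Lambda\sqrt{n(n+1)}\ge\Lambda^2/2$. On each side, keep the levels $0$ and $1$ and reset all higher levels to $|0\rangle$.

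Both populations in (7) are at most $n$. The normally ordered form of the Gaussian density operator gives
$$\langle11|\gamma_{n,c}|00\rangle=\frac c{((n+1)^2-c^2)^2}\ge c(1-4n).$$
Hence $\mathcal N_2\ge\frac14\Lambda^2(1-2\Lambda^2)$. Proposition 8 gives the asymptotics.

*The exponent in every vacuum.* Suppose $x\in\mathcal M$ is centered and $\|x\|\le\frac12$. Put $a=U_dxU_d^*$. The assignments
$$|0\rangle\langle1|\mapsto\tfrac{\sqrt3}2a,\qquad|1\rangle\langle1|\mapsto a^*a$$
define a unital completely positive map, because $1-a^*a\ge\frac34$. Let Bob do the same with $JxJ$. By (2) and (7),

$$
\mathcal N_2\ge\tfrac34\,q(x\Omega)-\|x\Omega\|^2. \tag{8}
$$

We construct $x$ by implementing an approximate frequency shift at the level of bounded operators.

Fix $\varepsilon>0$. Choose a centered contraction $x_0\in\mathcal M$ such that $\Delta^{1/4}x_0\Omega$ has a nonzero component in the spectral subspace $H\le m+\varepsilon$. Average the translates of $x_0$ against a smooth probability density with compact support in the wedge, and call the result $x_1$.

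Then $x_1\Omega$ lies in the domain of every power of $H$. By Lemma 7, the averaging multiplies $\Delta^{1/4}x_0\Omega$ by a strictly positive function of $(H,P)$. So $\zeta=\Delta^{1/4}x_1\Omega$ still has a nonzero component in $H\le m+\varepsilon$.

For $s\ge1$ and $\delta=e^{-\varepsilon s}$, put
$$x=\frac\delta2\int_0^\infty u^{is}e^{-\delta u}\,U(u,u)x_1U(u,u)^*\,du.$$
This is a centered element of $\mathcal M$ with norm at most $\frac12$. With $P_-=H-P$, Lemma 7 gives
$$x\Omega=\tfrac\delta2\Gamma(1+is)(\delta-iP_-)^{-1-is}x_1\Omega,\qquad\Delta^{1/4}x\Omega=\tfrac\delta2\Gamma(1+is)(\delta+P_-)^{-1-is}\zeta.$$

For $p>0$ we have $|(\delta-ip)^{-1-is}|\le p^{-1}e^{-s\arctan(p/\delta)}$. This is at most $p^{-1}e^{1-\pi s/2}$ when $p\ge s\delta$, and at most $p^{-1}(s\delta/p)^k$ otherwise. Choose $k>\pi/(2\varepsilon)$, and note that $P_-^{-1}\le2H/m^2$ on $\Omega^\perp$.

Writing $G=|\Gamma(1+is)|$, we obtain
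$$\|x\Omega\|^2\le C_1\,\delta^2G^2e^{-\pi s},\qquad q(x\Omega)\ge C_2\,\delta^2G^2e^{-(m+\varepsilon)d},$$
with positive constants independent of $s$ and $d$. Take $\pi s=(m+2\varepsilon)d$. For large $d$, the first term of (8) then dominates the second. Since $G^2=\pi s/\sinh\pi s\ge e^{-\pi s}$, we conclude that $\mathcal N_2\ge e^{-(2m+O(\varepsilon))d}$. ∎

### B. Establishing Theorem 16

*Proof of Item 1.* Let $(\Phi,\Psi)$ produce $\rho$, and put $\sigma=\rho_A\otimes\rho_B$. By (2), the operator $\rho-\sigma$ is determined linearly by $T=e^{-dH}$ on $\Omega^\perp$.

Let $E$ project onto $M<2m$, and let $\ell$ be its rank on $\mathcal K$. Let $\Pi$ project onto $|\kappa|\le md$. Split $T$ into
$$T_1=\Pi ET\Pi,\qquad T_2=ET-T_1,\qquad T_3=(1-E)T,$$
and correspondingly $\rho-\sigma=\Gamma_1+\Gamma_2+\Gamma_3$. Call the least value of $\sum_j\|\alpha_j\|_1\|\beta_j\|_1$ over decompositions $\Gamma=\sum_j\alpha_j\otimes\beta_j$ the *projective norm* of $\Gamma$. It bounds $\|\Gamma^{T_B}\|_1$.

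The form belonging to $T_3$ is $\langle\Xi y,e^{-(d-2d_0)H}(1-E)\Xi x\rangle$. Inserting a nuclear decomposition of $\Xi$ shows that $\Gamma_3$ has projective norm $O(e^{-2md})$, uniformly in $\Phi$ and $\Psi$.

For the other two terms, put $B=ET^{1/2}$. Computing the integral kernel gives, for $h\in L^2(\mathbb R)$,

$$
\|h(\kappa)B\|_2^2\le\frac\ell\pi K_0(md)\,\|h\|_{L^2}^2. \tag{9}
$$

Let $g=\operatorname{sech}\pi\kappa$. For $x\in\mathcal M$ we have $\|g^{-1/2}\Delta^{1/4}x\Omega\|\le\|x\|$. The projective norm of $\Gamma_2$ is therefore at most $\|g^{1/2}T_2g^{1/2}\|_1$. Since $T_2=(1-\Pi)B^2+\Pi B^2(1-\Pi)$, (9) bounds this by
$$O\big(K_0(md)e^{-\pi md/2}\big)=O(e^{-2md}).$$

For $T_1$, (9) gives $\tau:=\|T_1\|_1=O(d\,K_0(md))$. We use Petz's data processing inequality [20], which for the geometric mean states that
$$\|\Phi(X)\|_{GM}\le\|\rho_A^{1/4}X\rho_A^{1/4}\|_2,$$
and likewise for $\Psi$. Applying it to each term of the spectral decomposition of $T_1$ gives
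$$\Gamma_1^{T_B}=\tilde\sigma^{1/4}Z\tilde\sigma^{1/4},\qquad\tilde\sigma=\sigma^{T_B},\qquad\|Z\|_2\le\tau.$$

Let $Q$ be the negative spectral projection of $\rho^{T_B}$, and put $p=\operatorname{Tr}Q\tilde\sigma$. The Cauchy–Schwarz inequality gives $\|\tilde\sigma^{1/4}Q\tilde\sigma^{1/4}\|_2^2\le p$. Hence
$$\mathcal N(\rho)\le-p+\tau\sqrt p+O(e^{-2md})\le\frac{\tau^2}4+O(e^{-2md})=O(d\,e^{-2md}).$$
The limit follows from this bound and Theorem 15. ∎

*Proof of Item 2.* The one-particle space is $L^2(\mathbb R)$, and $\mathcal M$ is generated by the Weyl operators of $\mathsf H$. Write $g$ and $\varsigma$ for the real and imaginary parts of the inner product on $\mathsf H$.

The form $\varsigma$ is nondegenerate because $\Delta$ has no fixed vector in this space. So each finite-dimensional subspace of $\mathsf H$ lies in a finite-dimensional symplectic subspace $L$. Give Alice the modes $U_dL$ and Bob the modes $JL$.

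By Kaplansky's theorem, every local operation is a limit of local operations on such modes. Conversely, local truncations of these modes are local operations. Since the negativity is monotone and lower semicontinuous, it suffices to maximize the logarithmic negativity of the resulting Gaussian state over $L$. That quantity is $-\sum\ln\nu_j$, summed over the symplectic eigenvalues $\nu_j<1$ of the partial transpose [19].

The covariance form on $L\oplus L$ has diagonal blocks $g$ and off-diagonal blocks $q$. The symplectic form is $\varsigma\oplus(-\varsigma)$, and partial transposition changes it to $\varsigma\oplus\varsigma$. In sum and difference variables, the covariance splits into $g+q$ and $g-q$. The first part contributes nothing because $q\ge0$. The second is positive definite because $\Lambda<1$.

For $0<\nu<1$, the number of $\nu_j$ below $\nu$ is the negative index of the Hermitian form $g-q+i\nu\varsigma$ on $L+iL$. The forms $g+i\varsigma$ and $g-i\varsigma$ extend to $\|\xi\|^2$ and $\|\Delta^{1/2}\xi\|^2$. The form in question is therefore
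$$\frac{1+\nu}2\|\xi\|^2+\frac{1-\nu}2\|\Delta^{1/2}\xi\|^2-q(\xi).$$

As $L$ grows, its index increases to the index on all of $D(\Delta^{1/2})$. There we may substitute $V_s\xi$ with $e^{2\pi s}=(1+\nu)/(1-\nu)$. By (3), the form becomes a positive multiple of
$$\sqrt{1-\nu^2}\;\frac{\|\xi\|^2+\|\Delta^{1/2}\xi\|^2}2-q(\xi).$$
Its index is the number $I(\nu)$ of eigenvalues $\lambda_j$ of $\mathsf S_{md}$ that exceed $\sqrt{1-\nu^2}$. By monotone convergence, the supremum of the logarithmic negativity is
$$\int_0^1I(\nu)\,\frac{d\nu}\nu=-\frac12\sum_j\ln(1-\lambda_j^2).\qquad∎$$

## VI. Conclusion and Outlook

For half-spaces in a massive theory, we have:

1. evaluated the maximal correlation coefficients for power functions and for standard $f\ge f_{GM}$, and found the optimal cluster inequality (Theorems 9 and 10);
2. characterized the harvestable Gaussian states under (E) (Theorem 13);
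3. determined the decay rate of the negativity for qubit detectors in every vacuum and for all detectors under (N), with the sharp qubit prefactor under (E) and a closed form for the free field in one space dimension (Theorems 15 and 16).

Three questions remain open.

- **Is the prefactor universal in one space dimension?** For interacting theories there, we have determined only the exponent of the negativity.
- **Which non-Gaussian states are harvestable?** We do not know whether this set also depends only on $md$, or whether the exponent in Corollary 11 is attained.
- **What replaces $\Lambda$ for bounded regions?** Our upper bounds still apply to them, but the symmetry (3) is lost.

## Appendix: Technical Lemmata

**Lemma 17.** Consider a no-signalling box with two inputs and two outputs per party. Suppose all events $a$ of one party and $b$ of the other satisfy
$$|\Pr(ab)-\Pr(a)\Pr(b)|\le\Lambda\sqrt{\Pr(a)\Pr(b)}.$$
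Then its CHSH value $\beta$ is at most $2+C_0\Lambda^4$, for an absolute constant $C_0$.

*Proof.* Let $e_0,e_1,e_2,e_3$ be the events that the observables $a_0,b_0,a_1,b_1$ take the value $1$. Put $e_{k+4}=\bar e_k$, with indices modulo 8. No-signalling gives, for every $k$, the Clauser–Horne form [26]
$$\frac{\beta-2}4=\Pr(e_{k-1}e_k)-\Pr(e_k\bar e_{k+1})-\Pr(e_{k+1}e_{k-2})-\Pr(\bar e_{k-2}e_{k-1}).$$

Choose $k$ to minimize $t=\Pr(e_{k-1})\Pr(e_k)$. Comparison with $k+4$ gives $t\le\frac14$. Assume $\beta>2$, so that $t>0$. Let $u,v,u',v'$ be the probabilities of $e_k,e_{k-1},e_{k-2},e_{k+1}$. Minimality gives $u'\ge u$ and $v'\ge v$. Therefore
$$\Sigma:=u(1-v')+u'v'+(1-u')v\ge\max(u,v)\ge\sqrt t\ge2t.$$

The violation and the hypothesis imply $\Sigma-\Lambda\sqrt{3\Sigma}\le t+\Lambda\sqrt t$. With $t\le\Sigma/2$, this gives $\Sigma\le24\Lambda^2$.

The violation also implies $\Pr(e_k\bar e_{k+1})\le\Pr(e_{k-1}e_k)$, so
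$$u\le\Pr(e_{k-1}e_k)+\Pr(e_ke_{k+1})\le2uv'+2\Lambda\sqrt{uv'}.$$
If $v'\le\frac14$, this gives $u\le16\Lambda^2v'$. Otherwise $u\le\Sigma\le96\Lambda^2v'$. Symmetrically, $v\le96\Lambda^2u'$.

Thus $t\le96^2\Lambda^4\Sigma=O(\Lambda^6)$, and also $t\le\Sigma^2=O(\Lambda^4)$. Finally, $\beta-2\le4(t+\Lambda\sqrt t)=O(\Lambda^4)$. ∎

**Lemma 18.** Every two-qubit state satisfying (6) has $\mathcal N(\rho)\le\frac14\Lambda^2\big(1+O(\Lambda^{1/14})\big)$ as $\Lambda\to0$.

*Proof.* The matrix $A=\rho^{T_B}$ has at most one negative eigenvalue [25]. It therefore suffices to bound $\langle\psi,A\psi\rangle$ from below for unit vectors $\psi$. Put $\varepsilon=(4\Lambda)^{1/14}$ and assume $\varepsilon\le1/40$.

Work in the eigenbases of the marginals, with $\rho_A=\operatorname{diag}(1-p,p)$ and $\rho_B=\operatorname{diag}(1-p',p')$. By symmetry we may assume $p'\le p\le\frac12$.

*Case 1: $p\le\varepsilon^4$.* Applying (6) to matrix units gives
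$$|A_{01,10}|,\,|A_{00,11}|\le\Lambda(pp')^{1/4},\qquad A_{11,11}\le pp'+\Lambda\sqrt{pp'},$$
$$|A_{01,11}|=|A_{00,10}|\le\Lambda p^{1/4}p'^{1/2},\qquad|A_{10,11}|=|A_{00,01}|\le\Lambda p^{1/2}p'^{1/4}.$$

We have $A_{00,00}\ge\frac12$, and the other entries of that row are at most $\Lambda\varepsilon^2$ in modulus. Completing the square, the terms containing $\psi_{00}$ total at least $-6\Lambda^2\varepsilon^4$. Next, $A_{11,11}\ge0$, and
$$A_{01,01}=p'-A_{11,11}\ge(1-\varepsilon)p'-\varepsilon\Lambda^2,$$
$$2|A_{01,11}\psi_{01}\psi_{11}|\le\varepsilon p'|\psi_{01}|^2+\varepsilon\Lambda^2|\psi_{11}|^2.$$
The same two bounds hold for the index $10$, with $p$ in place of $p'$. Summing,
$$\langle\psi,A\psi\rangle\ge2|\psi_{01}\psi_{10}|\Big[(1-2\varepsilon)\sqrt{pp'}-\Lambda(pp')^{1/4}\Big]-3\varepsilon\Lambda^2\ge-\frac{\Lambda^2}{4(1-2\varepsilon)}-3\varepsilon\Lambda^2.$$

*Case 2: $p>\varepsilon^4$ and $p'\le\varepsilon^{10}$.* Write $A$ in blocks according to Bob's index. The block for $1$ is positive with trace $p'$. The block for $0$ is therefore at least $p-p'\ge\varepsilon^4/2$. By (6), the off-diagonal block has norm at most $2\Lambda p'^{1/4}$. Completing the square gives $A\ge-8\varepsilon\Lambda^2\ge-\Lambda^2/4$.

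*Case 3: $p>\varepsilon^4$ and $p'>\varepsilon^{10}$.* Here $\rho_A\otimes\rho_B\ge\varepsilon^{14}=4\Lambda$. Every entry of $A-\rho_A\otimes\rho_B$ has modulus at most $\Lambda$, so $A\ge0$. ∎

## References

[1] I. George and M. Tomamichel, "A unified approach to quantum contraction and correlation coefficients," arXiv:2505.15281 (2025).

[2] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.* 28, 100 (1975).

[3] S. Beigi, "A new quantum data processing inequality," *J. Math. Phys.* 54, 082202 (2013).

[4] A. Valentini, "Non-local correlations in quantum electrodynamics," *Phys. Lett. A* 153, 321 (1991).

[5] B. Reznik, A. Retzker and J. Silman, "Violating Bell's inequalities in vacuum," *Phys. Rev. A* 71, 042104 (2005).

[6] R. Verch and R. F. Werner, "Distillability and positivity of partial transposes in general quantum field systems," *Rev. Math. Phys.* 17, 545 (2005).

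[7] K. Fredenhagen, "A remark on the cluster theorem," *Commun. Math. Phys.* 97, 461 (1985).

[8] S. J. Summers and R. Werner, "Bell's inequalities and quantum field theory. I," *J. Math. Phys.* 28, 2440 (1987).

[9] S. Hollands and K. Sanders, "Entanglement measures and their properties in quantum field theory," arXiv:1702.04924.

[10] O. Blondeau-Fournier, O. A. Castro-Alvaredo and B. Doyon, "Universal scaling of the logarithmic negativity in massive quantum field theory," *J. Phys. A* 49, 125401 (2016).

[11] D. Bianchini and O. A. Castro-Alvaredo, "Branch point twist field correlators in the massive free boson theory," *Nucl. Phys. B* 913, 879 (2016).

[12] H.-J. Borchers, "The CPT-theorem in two-dimensional theories of local observables," *Commun. Math. Phys.* 143, 315 (1992).

[13] J. J. Bisognano and E. H. Wichmann, "On the duality condition for quantum fields," *J. Math. Phys.* 17, 303 (1976).

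[14] D. Buchholz and G. Lechner, "Modular nuclearity and localization," *Ann. Henri Poincaré* 5, 1065 (2004).

[15] D. Buchholz, C. D'Antoni and R. Longo, "Nuclearity and thermal states in conformal field theory," *Commun. Math. Phys.* 270, 267 (2007).

[16] G. Lechner, *Commun. Math. Phys.* 277, 821 (2008); S. Alazzawi and G. Lechner, *Commun. Math. Phys.* 354, 913 (2017).

[17] D. Goderis, A. Verbeure and P. Vets, "Non-commutative central limits," *Probab. Theory Relat. Fields* 82, 527 (1989).

[18] B. M. McCoy, C. A. Tracy and T. T. Wu, *J. Math. Phys.* 18, 1058 (1977); C. A. Tracy and H. Widom, *Commun. Math. Phys.* 179, 667 (1996).

[19] G. Vidal and R. F. Werner, "Computable measure of entanglement," *Phys. Rev. A* 65, 032314 (2002).

[20] D. Petz, "Quasi-entropies for states of a von Neumann algebra," *Publ. RIMS* 21, 787 (1985).

[21] S. Beigi and S. Rahimi-Keshari, "Quantum maximal correlation for Gaussian states," preprint (2023).

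[22] S. Yang, J. Hou and K. He, "Network nonlocality across spacetime regions: strong stability, quantized Bell values, and vacuum clustering," arXiv:2612.05592.

[23] T. R. Perche and P. Ribes-Metidieri, "Local vacuum entanglement through most entangled modes," arXiv:2609.28621.

[24] L.-M. Duan, G. Giedke, J. I. Cirac and P. Zoller, "Inseparability criterion for continuous variable systems," *Phys. Rev. Lett.* 84, 2722 (2000).

[25] A. Sanpera, R. Tarrach and G. Vidal, "Local description of quantum inseparability," *Phys. Rev. A* 58, 826 (1998).

[26] J. F. Clauser and M. A. Horne, "Experimental consequences of objective local theories," *Phys. Rev. D* 10, 526 (1974).
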